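# Adam Cannot Escape the $\ell_\infty$-geometry of the Loss: An Instance-wise Converse in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Mohamadi and Li bound the convergence rate of blockwise Adam by the $\Phi$-smoothness of the loss, the least trace of a blockwise constant diagonal matrix that dominates the Hessian. They observe that this quantity predicts Adam's performance on individual losses, which an upper bound cannot explain. We prove a converse that holds on each loss separately and depends only logarithmically on the dimension $d$.

Consider Adam without momentum, with $1-\beta_2\le 1/\mathrm{polylog}(d)$ and an inverse-polynomially small Gaussian perturbation of the gradient. The loss is any quadratic, or any non-convex loss whose Hessian varies slowly on the scale of a step. After $\mathrm{polylog}(d)$ steps, the preconditioned Hessian never exceeds $1.21$ times the stability threshold. Consequently, up to transient and $\epsilon$ terms, the $\ell_1$ norm of the root-mean-square gradient averages to within 18% of $\eta/2$ times the local $\Phi$-smoothness. Both constants become sharp when gradient spikes are not persistent. On quadratics, we deduce that a random rotation can increase the loss of optimally tuned Adam by a factor $\widetilde\Omega(d)$.

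## 1 Introduction

Adam (Kingma and Ba, 2015) trains language models much faster than SGD, and loses much of this advantage when the parameter space is rotated. Xie et al. (2024) attribute both facts to $\ell_\infty$-geometry. They study Adam with one second-moment estimate for each block of a partition $\Phi$. Without momentum or noise, their bound on the gradient norm after $T$ steps with learning rate $\eta$ is essentially

$$\frac{L(x_0)-\min L}{\eta T}+\eta\,H(L,\Phi), \tag{1}$$

where $H(L,\Phi)$ is the $\Phi$-smoothness of $L$. In their experiments, rotating the loss increases a proxy for $H(L,\Phi)$ and slows Adam down.

This explanation needs more than (1), since an algorithm need not slow down when an upper bound on its error grows. Worst-case lower bounds do not suffice either, because they concern a loss constructed for the purpose. The question is therefore:

> *Does Adam pay for $\Phi$-smoothness on every loss, even when the dimension is far larger than its memory $1/(1-\beta_2)$?*

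There is a heuristic reason to expect so. If Adam's suitably scaled preconditioner did not dominate the Hessian, some direction would oscillate with growing amplitude until the second moments caught up. This is the adaptive edge of stability (Cohen et al., 2022; 2024).

The direct way to make this rigorous is to freeze the preconditioner during a stretch of time in which no second moment moves much. A counting argument supplies such a stretch only when $1/(1-\beta_2)$ exceeds the number of blocks. In high dimension, some coordinates may be changing their step sizes abruptly at every iteration. These changes depend on the iterates, so they form a feedback loop that could suppress the unstable direction. We show that it cannot, beyond a small absolute constant.

Our contributions are as follows.

1. We bound Adam's preconditioned Hessian at every step after a polylogarithmic burn-in, for every partition and initialization (Theorem 3.3). The required memory is polylogarithmic in $d$.
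2. We show that the second term of (1) is tight on each instance once $H(L,\Phi)$ is replaced by its local value along the trajectory (Theorem 3.4). It is tight within 18% for the root-mean-square gradient, and within a factor $O((1-\beta_2)^{-1/2})$ for the gradient itself.
3. On quadratics, we obtain a lower bound on the loss for every learning rate and quantify the cost of rotation. We also show that Adam computes a certified $(\sqrt2+\delta)$-approximation of $H(L,\Phi)$ in polylogarithmically many steps (Section 4).

Like the main theorems of Xie et al. (2024), our results are for $\beta_1=0$.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes absolute constants. A partition $\Phi:[d]\to[B]$ has blocks of sizes $d_b$, and $x_{(b)}$ is the restriction of $x$ to block $b$. The $\Phi$-norm and its dual are

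$$\|x\|_\Phi=\max_b \frac{|x_{(b)}|}{\sqrt{d_b}},\qquad \|x\|_{\Phi,*}=\sum_b\sqrt{d_b}\,|x_{(b)}| .$$

A diagonal matrix *follows* $\Phi$ if its diagonal is constant on each block.

**Definition 2.1 (local $\Phi$-smoothness).** For a symmetric matrix $H$, let

$$h(H)=\min\{\operatorname{Tr}Q:\ Q\text{ follows }\Phi,\ -Q\preceq H\preceq Q\}.$$

For a convex quadratic $L$, $h(\nabla^2L)$ equals the $\Phi$-smoothness $H(L,\Phi)$ of Xie et al. (2024). In general $h(\nabla^2L(x))\le H(L,\Phi)$ for all $x$. Note that $|h(H)-h(H')|\le d\|H-H'\|$.

**Blockwise Adam.** Put $\gamma=1-\beta_2$. Starting from any $x_0$ and $v_0\ge0$, the algorithm iterates

$$
\begin{aligned}
g_t&=\nabla L(x_{t-1})+n_t+\sigma\xi_t,\\
v_{t,b}&=\beta_2v_{t-1,b}+\gamma|g_{t,(b)}|^2/d_b,\\
x_t&=x_{t-1}-\eta y_t,\qquad y_{t,(b)}=g_{t,(b)}/\sqrt{v_{t,b}+\epsilon}.
\end{aligned}
$$

Here $L$ is $C^2$, the $\xi_t$ are independent standard Gaussian vectors, and $(n_t)$ is an arbitrary noise sequence independent of $(\xi_t)$. Singleton blocks give Adam with $\beta_1=0$, that is, RMSProp. A single block gives AdaSGD.

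**Stability.** Let $A_t$ be the diagonal matrix with value $A_{t,b}=\frac2\eta\sqrt{v_{t,b}+\epsilon}$ on block $b$. Put $\nu=2\sqrt\epsilon/\eta$ and $H_t=\nabla^2L(x_t)$. Then

$$x_t=x_{t-1}-2A_t^{-1}g_t,\qquad A_t\succeq\nu I,\qquad A_t\succeq\sqrt{\beta_2}\,A_{t-1},\qquad \|y_t\|_\Phi\le\gamma^{-1/2}. \tag{2}$$

We study the two quantities

$$\rho_t=\big\|I-2A_t^{-1/2}H_tA_t^{-1/2}\big\|,\qquad G_t=\sum_bd_b\sqrt{v_{t,b}+\epsilon}=\frac\eta2\operatorname{Tr}A_t .$$

The first is the spectral radius of the linearized step with frozen preconditioner. Thus $\rho_t\le1$ exactly when $0\preceq H_t\preceq A_t$. For Adam, $G_t$ is the $\ell_1$ norm of the running root-mean-square gradient, regularized by $\epsilon$.

## 3 Main Results: Instance-wise Bounds for Adam

### 3.1 Warmup: SignGD can escape

A converse to (1) requires both noise and memory. Let $d$ be even, use singleton blocks, and take $L(x)=\frac12x^\top Hx$ with $H=I+\mathbf 1\mathbf 1^\top$. Then $h(H)=d(d+1)$.

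Let $s\in\{\pm1\}^d$ have zero sum, so that $Hs=s$. With no noise, $\epsilon=0$ and $v_0=\eta^2/4$, the sequence $x_t=(-1)^t\eta s/2$ is a trajectory for every $\beta_2$. Along it $G_t=\eta d/2$, which is smaller than $\eta h(H)/2$ by a factor $d+1$.

For SignGD ($\beta_2=0$), this trajectory also survives any noise of $\ell_\infty$ norm below $\eta/2$. We now show that polylogarithmic memory and a very small amount of noise exclude all such behavior.

### 3.2 Main result: the preconditioner dominates the Hessian

Fix a horizon $T$ and an accuracy $\delta\in(0,1/2]$.

**Assumption 3.1 (scales).** The number $\ell\ge1$ is such that each of the following is at most $e^\ell$:

$$d,\quad T,\quad \delta^{-1},\quad \gamma^{-1},\quad \eta^{\pm1},\quad \epsilon^{\pm1},\quad \sigma^{\pm1},\quad \max_bv_{0,b},\quad |\nabla L(x_0)|,\quad \sup_x\|\nabla^2L(x)\|,\quad \max_t|n_t| .$$

When these quantities are polynomial in $d$, we can take $\ell=O(\log d)$.

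**Assumption 3.2 (memory and Hessian variation).** For an integer $\tau\ge C_0\ell/\delta$, where $C_0$ is a sufficiently large absolute constant, we have $\gamma\le\tau^{-11}$ and

$$\|\nabla^2L(x)-\nabla^2L(x')\|\le\nu\tau^{-3}\quad\text{whenever}\quad\|x-x'\|_\Phi\le4\tau\eta\gamma^{-3/2}.$$

The Hessian condition is vacuous for quadratics. If the Hessian is $\Lambda$-Lipschitz with respect to $\|\cdot\|_\Phi$, it holds when $2\Lambda\eta^2\tau^4\gamma^{-3/2}\le\sqrt\epsilon$. So $\eta$ must be small in a loss-dependent way, but it affects the required memory only through $\ell$.

A *window* is a set of steps $\{s+1,\dots,s+\tau\}$. Its *energy* in block $b$ is

$$E_b=\frac{\gamma\sum_{j=1}^\tau|g_{s+j,(b)}|^2}{d_b\,(v_{s,b}+\epsilon)}. \tag{3}$$

The window has a *spike* if $E_b>3$ for some $b$. This means that the mean squared gradient of that block over the window exceeds its running average by a factor of at least $3\tau^{10}$.

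**Theorem 3.3 (Main).** Under Assumptions 3.1 and 3.2, with probability at least $1-e^{-\ell}$, the following hold simultaneously for all $\tau^9\le t\le T$.

- **(a)** $\rho_t\le\sqrt2+\delta$.
- **(b)** Split the $\tau^9$ steps ending at $t$ into $\tau^8$ consecutive windows. If at most half of them have a spike, then $\rho_t\le1+\delta$. This condition always holds when $B\le\tau^7$.

Part (a) gives $H_t\preceq\frac{1+\sqrt2+\delta}{2}A_t$, where $\frac{1+\sqrt2}{2}<1.21$. It requires no convexity, eigengap, bound on the number of unstable directions, or proximity to a minimizer.

### 3.3 A two-sided convergence rate

Let $c_*=3-2\sqrt2<0.172$, so that $\frac{1+c_*}{1-c_*}=\sqrt2$. Let $N=\lceil\tau/\gamma\rceil$. For an interval of steps $I$, we write $\langle\cdot\rangle$ for the average over $t\in I$.

**Theorem 3.4 (instance-wise rate).** In addition to Assumptions 3.1 and 3.2, suppose that $n_t=0$ and $\sigma\le\sqrt\epsilon/\tau$. With probability at least $1-e^{-\ell}$, the following holds for every interval $I=\{s+1,\dots,s'\}$ with $s\ge\tau^9$, $s'\le T$ and $|I|\ge N$. Put $c=c_*$, $\bar h=\langle h(H_t)\rangle$ and

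$$\mathrm{Err}=\frac{2\,(L(x_s)-L(x_{s'}))_+}{\eta|I|}+\frac{2G_s}{\gamma|I|}+Cd\sqrt\epsilon .$$

Then

$$(1-c-\delta)\,\frac{\eta\bar h}{2}\ \le\ \langle G_t\rangle\ \le\ (1+c+C\delta)\,\frac{\eta\bar h}{2}+\mathrm{Err}, \tag{4}$$

$$\frac{\sqrt\gamma\,\eta\bar h}{12}-Cd\sqrt\epsilon\ \le\ \big\langle\|\nabla L(x_{t-1})\|_{\Phi,*}\big\rangle\ \le\ (1+c+C\delta)\,\frac{\eta\bar h}{2}+\mathrm{Err}. \tag{5}$$

If the condition of Theorem 3.3(b) holds for all $s\le t\le s'$, one may take $c=0$.

The middle term of (5) is the time-averaged gradient norm that the proof of (1) bounds. With $\gamma=\tau^{-11}$, the smallest admissible $\tau$ and constant $\delta$, the two smoothness terms in (5) differ by a factor $\mathrm{poly}(\ell)$. Both sides involve only Hessians along the trajectory, which supports the practice of measuring smoothness at checkpoints.

### 3.4 Proof sketch of Theorem 3.3

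Suppose that $\rho_t$ is too large. Since $A_t$ can decrease only slowly, the iteration was unstable throughout the preceding $\tau^9$ steps.

We cannot find a window in which all second moments are nearly constant, so we weight the blocks by their share of the most unstable eigenvectors. For the preconditioned Hessian $M$, the weights come from the diagonal of $\Pi=f(M)/\operatorname{Tr}f(M)$, where $f$ is a steep convex function. Call a window *calm* if its weighted energy is small. Every other window decreases $\log\operatorname{Tr}f(M)$ noticeably. This potential has polylogarithmic range, so most windows are calm.

Next we show that a calm window is unlikely. We couple two runs whose noise differs, at one step, by a Gaussian vector with covariance proportional to $\Pi$. With a frozen preconditioner their difference would grow exponentially. In a calm window this growing vector has little mass on the blocks that change, although those blocks depend on the noise.

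It remains to show that the changing blocks cannot amplify errors faster than the unstable directions grow. This is the role of the next lemma, which places no restriction on the size of the gradients when $c=c_*$.

**Lemma 3.5 (sector bound for adaptive normalization).** For $q=(q_1,\dots,q_\tau)\in(\mathbb R^m)^\tau$, put $a_j=(1+\sum_{i\le j}|q_i|^2)^{1/2}$ and $E=\sum_i|q_i|^2$. Let $J$ be the Jacobian at $q$ of the map $q\mapsto(q_j/a_j)_{j\le\tau}$. If $c=c_*$, or if $c=0$ and $E\le3$, then

$$\Big\|J-\frac{1-c}{2}I\Big\|\le\frac{1+c}{2}.$$

Moreover, $\|J-I\|\le2\min(1,E)$ for every $q$.

A small-gain argument then shows that two calm runs would separate exponentially. This is impossible, because Adam's steps are bounded. The full proofs are in Appendices A to C.

## 4 Consequences for Quadratic Losses

In this section $L(x)=\frac12x^\top Hx$ with $H\succeq0$, $h=h(H)$, and the hypotheses of Theorem 3.4 hold. Each statement has probability at least $1-e^{-\ell}$. The proofs are in Appendix D.

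### 4.1 Tuned learning rates and rotation

**Corollary 4.1.** Let $T\ge2N$ be even, and average over $I=\{T/2+1,\dots,T\}$.

- **(a)** $\langle L(x_{t-1})\rangle\ge\eta^2h/144-C\eta d\sqrt\epsilon$.
- **(b)** Suppose $H\succeq\mu I\succ0$, $T^2\ge h/\mu$ and $d\sqrt\epsilon\le h\|x_0\|_\Phi/(CT)$. Then, whichever learning rate is used,
$$\langle L(x_{t-1})\rangle\ge \frac{h\,\|x_0\|_\Phi^2}{CT^2}.$$
- **(c)** Suppose the blocks are singletons, $H\succeq\mu I\succ0$ is diagonal, $v_0=0$, $\eta=4\|x_0\|_\infty/T$ and $\sqrt\epsilon\le\mu\eta$. Then $h=\operatorname{Tr}H$, and
$$L(x_t)\le\frac{C\tau^2}{\gamma^3}\cdot\frac{h\,\|x_0\|_\infty^2}{T^2}\qquad\text{for }T/2\le t\le T.$$

Now rotate a diagonal problem by a Haar orthogonal matrix $O$. A fixed top eigenvector of $H$ becomes a uniform unit vector $w$, and $\|w\|_1^2\ge d/2$ with probability $1-Ce^{-d/C}$. Testing $Q\succeq O^\top HO$ on the sign vector of $w$ gives, for every partition,

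$$d\|H\|/2\ \le\ h(O^\top HO)\ \le\ d\|H\| .$$

Also $\|O^\top x_0\|_\Phi^2\ge|x_0|^2/d$. For polylogarithmic memory, small $\epsilon$ and $T^2\ge d\|H\|/\mu$, the loss of tuned Adam is therefore

$$\widetilde\Theta\Big(\frac{\operatorname{Tr}H\,\|x_0\|_\infty^2}{T^2}\Big)\ \text{ before rotation},\qquad \Omega\Big(\frac{\|H\|\,|x_0|^2}{T^2}\Big)\ \text{ after rotation}.$$

The quadratic experiment of Xie et al. (2024) has $\operatorname{Tr}H=O(\|H\|)$ and $x_0$ uniform in $[0,1]^d$. For that family, in long runs, the ratio is $\widetilde\Omega(d)$.

### 4.2 Adam measures its own smoothness

Xie et al. (2024) estimate the $(1,1)$-norm of the Hessian as a surrogate for $h$. The surrogate can be too large by a factor of order $\sqrt d$, as for $H=I+W$ with $W$ a symmetric orthogonal Hadamard matrix. Adam itself computes $h$ up to a constant, using one Hessian-vector product per step.

**Corollary 4.2.** Let $\|H\|=1$. Take $\ell$ to be a sufficiently large multiple of $\log(2d/\delta)$, and $\tau=\lceil C_0\ell/\delta\rceil$. Run the algorithm from $x_0=0$, $v_0=0$ with

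$$\eta=2,\qquad\gamma=\tau^{-11},\qquad\sqrt\epsilon=\delta/d,\qquad\sigma=\sqrt\epsilon/\tau .$$

Average over the $\tau^{30}$ steps following step $\tau^9$. Then $Q=\frac{1+\sqrt2+\delta}{2}\langle A_t\rangle$ follows $\Phi$ and satisfies

$$Q\succeq H,\qquad\operatorname{Tr}Q\le(\sqrt2+C\delta)\,h .$$

## 5 Related Works

**Convergence rates under $\ell_\infty$-geometry.** Xie et al. (2024) prove (1), and Xie et al. (2025) extend it to general structured preconditioners. The two-sided domination in Definition 2.1 is the form used in the latter paper. Jiang et al. (2024) prove upper bounds and worst-case lower bounds for AdaGrad under coordinate-wise smoothness. Our lower bounds apply to each given loss.

**The adaptive edge of stability.** Cohen et al. (2022) observed that Adam's preconditioned sharpness stays near the stability threshold. The closest work to ours is Cohen et al. (2024). They derive central flows by informal time averaging and predict that RMSProp's stationary preconditioner solves a trace-minimization semidefinite program related to max-cut. That prediction is theirs. Theorem 3.4 proves its small-gradient consequence for the trace, within 18% in general and sharply in the absence of persistent spikes.

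Regis and Chewi (2026) give another continuous-time model of Adam in this regime. Fong and Yang (2026) and Loh et al. (2026) study the oscillatory dynamics of Adam and RMSProp. Li et al. (2025) analyze noise-driven motion near a manifold of minimizers. We know of no earlier bound on the preconditioned Hessian that holds at all steps, for arbitrary Hessians, with memory and burn-in polylogarithmic in $d$.

**Techniques.** Coupling two runs along an unstable direction comes from the saddle-point analysis of Jin et al. (2017). Trace potentials are standard in matrix multiplicative weights (Arora and Kale, 2007). The sector and small-gain method goes back to Zames (1966), and was applied to optimization algorithms by Lessard et al. (2016). Our new ingredients are Lemma 3.5 and the use of one matrix $\Pi$ both to select windows and to shape the coupling.

## 6 Conclusion

Local $\Phi$-smoothness determines the gradient level at which blockwise Adam settles, on each loss and with only logarithmic dependence on the dimension. Several limitations remain. We do not treat momentum or state-dependent mini-batch noise. The exponents of $\tau$ are not optimized and do not cover practical values of $\beta_2$ numerically. We also do not know whether $\sqrt2$ can be replaced by $1$ when spikes are persistent.

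## Appendix A. Proof of Lemma 3.5

Let $e=(e_j)$ be a perturbation of $q$ and let $k=Je$. Put $S_0=0$ and $S_j=a_j^{-2}\sum_{i\le j}q_i^\top e_i$. Then $k_j=(e_j-S_jq_j)/a_j$. The first claim is equivalent to $\sum_j(e_j-k_j)^\top(k_j+ce_j)\ge0$. By telescoping, it suffices to find $\psi\ge0$ such that

$$(e_j-k_j)^\top(k_j+ce_j)\ \ge\ \tfrac12\psi(a_j)S_j^2-\tfrac12\psi(a_{j-1})S_{j-1}^2. \tag{6}$$

On components orthogonal to $q_j$ we have $k_j=e_j/a_j$. These contribute nonnegatively to the left side and do not affect $S_j$. This settles the case $q_j=0$, and otherwise lets us treat $q_j>0$, $e_j$ and $k_j$ as scalars.

Write $a=a_j$, $a'=a_{j-1}$, $r=a'^2/a^2\in[a^{-2},1)$, $S=S_j$ and $D=S_j-S_{j-1}$. Then $q_j=a\sqrt{1-r}$ and $e_j=a(k_j+\sqrt{1-r}\,S)$. Substituting into $a^2S=a'^2(S-D)+q_je_j$ gives $k_j=rD/\sqrt{1-r}$.

Let $P=(a-1)(1+ca)=(1-c)a+ca^2-1$. The left side of (6) minus the right side equals $\alpha_1D^2+\alpha_2DS+\alpha_3S^2$, where

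$$
\begin{aligned}
\alpha_1&=\frac{Pr^2}{1-r}+\frac{\psi(a')}2,\\
\alpha_2&=\big((1-c)a+2ca^2\big)r-\psi(a'),\\
\alpha_3&=ca^2(1-r)+\frac{\psi(a')-\psi(a)}2 .
\end{aligned}
$$

In both cases below $\alpha_1,\alpha_3\ge0$, and we verify $\alpha_2^2\le4\alpha_1\alpha_3$.

**Case $c=c_*$.** Take $\psi(a)=1+ca^2$. Then $\alpha_2=Pr-(1-r)$ and $\alpha_3=ca^2(1-r)/2$, so

$$\alpha_2^2=P^2r^2+(1-r)\big(1-(1+2P)r\big),\qquad 4\alpha_1\alpha_3\ge2ca^2Pr^2+(1-r)\,ca^2 .$$

Since $1-c=2\sqrt c$, we have $2ca^2-P=(\sqrt c\,a-1)^2\ge0$. This compares the first terms. For the second terms, $1+2P\ge a$ and $r\ge a^{-2}$ give

$$1-(1+2P)r\le1-\frac1a\le\frac4{27}a^2\le ca^2 .$$

**Case $c=0$ and $E\le3$.** Here $a\le2$. Take $\psi(a)=a(2-a)$. Put $u=a-1$ and $u'=a'-1$, so that $0\le u'<u\le1$. With $\chi=2u'-u+uu'$, we have $\alpha_2=(a'/a)\chi$ and $\alpha_3=(u^2-u'^2)/2$. Hence

$$\frac{a^2}{a'^2}\,4\alpha_1\alpha_3=\frac{2u(u+u')a'^2}{a+a'}+\frac{(u^2-u'^2)(1-u')a^2}{a'},$$

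and we must show that this is at least $\chi^2$.

- If $\chi\ge0$, then $\chi\le u'a$. Since $u/a\ge u'/a'$, the first term is at least $2uu'a'\ge2u'^2a\ge(u'a)^2$.
- If $\chi<0$, then $u'<u/2\le1/2$ and $|\chi|\le u-u'$. Also $(1-u')a\ge(1-u')(1+2u')\ge1$. So the second term is at least $(u-u')^2$.

This proves (6).

Finally, $J$ is $\operatorname{diag}(a_j^{-1}I)$ minus the lower triangular matrix with blocks $q_jq_i^\top/a_j^3$ for $i\le j$. The first matrix is within $E/2$ of $I$, and the second has Frobenius norm at most $E$. The first claim also gives $\|J-I\|\le1+c_*$. Thus $\|J-I\|\le2\min(1,E)$. $\square$

## Appendix B. Proof of Theorem 3.3

Constants denoted by $C$ or $C_1$ do not depend on $C_0$. Note that $\tau\le e^\ell$, since $\tau^{11}\le1/\gamma$. We condition on $(n_t)$ and let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$.

### B.1 Setup

Let $\mathcal E$ be the event that $\|\xi_t\|_\infty\le4\sqrt\ell$ for all $t\le T$. It has probability at least $1-2e^{-6\ell}$. By (2), $|x_t-x_0|\le T\eta\sqrt{d/\gamma}$. So on $\mathcal E$ all gradients have norm at most $e^{C\ell}$, and

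$$e^{-C_1\ell}I\preceq A_t\preceq e^{C_1\ell}I\qquad(t\le T). \tag{7}$$

Fix $c\in\{0,c_*\}$ and put $\rho^{(c)}=\frac{1+c}{1-c}$. Fix $t\in[\tau^9,T]$, and put $t_0=t-\tau^9$ and $H=H_{t_0}$. For $t_0\le s\le t$ define

$$\hat A_s=\beta_2^{-(s-t_0)/2}A_s,\qquad M_s=\hat A_s^{-1/2}H\hat A_s^{-1/2},\qquad R_s=\|I-2M_s\| .$$

By (2), $\hat A_s$ is nondecreasing in $s$. Since $\gamma\tau^9\le\tau^{-2}$, we have $A_s\preceq\hat A_s\preceq(1+\tau^{-2})A_s$. By Assumption 3.2, the Hessian is within $\nu\tau^{-3}$ of $H$ on a $\Phi$-ball that contains every point reachable from $x_{t_0}$ in $\tau^9$ steps.

Call $s$ *unstable* if $R_s>\rho^{(c)}+\delta/2$ and $A_s\preceq e^{C_1\ell}I$. This event is in $\mathcal F_s$.

**Lemma B.1.** On $\mathcal E$, if $\rho_t>\rho^{(c)}+\delta$, then every $s\in[t_0,t]$ is unstable.

*Proof.* Suppose $R_s\le R:=\rho^{(c)}+\delta/2$, and note that $R\in[1,2]$. Then $-\frac{R-1}2\hat A_s\preceq H\preceq\frac{R+1}2\hat A_s$. We have $\hat A_s\preceq(1+\tau^{-2})A_t$ and $\pm(H_t-H)\preceq\tau^{-3}A_t$. Therefore $\rho_t\le R+6\tau^{-2}\le\rho^{(c)}+\delta$. $\square$

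Define the convex function $f(\lambda)=(|1-2\lambda|-1)_+^{\tau^2}$, which vanishes at $0$. For unstable $s$, put

$$Z_s=\operatorname{Tr}f(M_s),\qquad \Pi=f(M_s)/Z_s,\qquad \pi_b=\sum_{\Phi(i)=b}\Pi_{ii}.$$

Consider the $K=\tau^8$ windows that follow the times $s=t_0,\,t_0+\tau,\dots,t-\tau$. The window following an unstable $s$ is *calm* if

$$\sum_b\pi_b\min(1,E_b)\le\tau^{-5} \tag{8}$$

and, in the case $c=0$, it also has no spike.

Within a window and a block $b$, we rescale the gradients as $q_j=g_{s+j,(b)}\sqrt{\gamma/(d_b(v_{s,b}+\epsilon))}$. Then $\sum_j|q_j|^2=E_b$ and $A_{s+j,b}=\tilde a_jA_{s,b}$, where

$$\tilde a_j^2=\beta_2^j+\frac{(1-\beta_2^j)\,\epsilon}{v_{s,b}+\epsilon}+\sum_{i\le j}\beta_2^{j-i}|q_i|^2,\qquad \beta_2^\tau a_j^2\le\tilde a_j^2\le a_j^2. \tag{9}$$

Here $a_j$ is as in Lemma 3.5.

### B.2 Most windows have small weighted energy

**Lemma B.2.** If every $s\in[t_0,t]$ is unstable, then at most $K/4$ of the windows violate (8).

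*Proof.* We use the trace Jensen inequality of Brown and Kosaki (1990):

$$\operatorname{Tr}f(DMD)\le\operatorname{Tr}\big(Df(M)D\big)\qquad\text{for }0\prec D\preceq I .$$

To verify it, let $w$ be a unit eigenvector of $DMD$ and put $u=Dw/|Dw|$. Convexity and $f(0)=0$ give

$$f(w^\top DMDw)\le|Dw|^2f(u^\top Mu)\le w^\top Df(M)Dw .$$

Now sum over an eigenbasis.

Apply the inequality with $M=M_s$ and $D=\hat A_s^{1/2}\hat A_{s+\tau}^{-1/2}$. By (9), on block $b$ we have $D^2\le(1+E_b)^{-1/2}\le1-\frac14\min(1,E_b)$. Thus

$$Z_{s+\tau}\le Z_s\exp\Big(-\tfrac14\sum_b\pi_b\min(1,E_b)\Big).$$

On the other hand, $Z_{t_0}\le e^{C\ell\tau^2}$ and $Z_t\ge(\delta/2)^{\tau^2}\ge e^{-C\ell\tau^2}$. So at most $C\ell\tau^7\le K/4$ windows violate (8). $\square$

### B.3 Calm windows are unlikely

**Lemma B.3.** If $s$ is unstable, the window following $s$ is calm with probability at most $2^{-8}$, conditionally on $\mathcal F_s$.

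*Proof.* Condition on $\mathcal F_s$ and drop the index $s$ from $\hat A$, $M$ and $R$.

**Step 1: the coupling.** Put $W=\hat A^{1/2}\Pi^{1/2}/\|\hat A\|^{1/2}$, so that $WW^\top\preceq I$. Take independent vectors $\xi^0\sim\mathcal N(0,I-WW^\top)$ and $\zeta,\zeta'\sim\mathcal N(0,I)$. Run the algorithm twice, with

$$\xi_{s+1}=\xi^0+W\zeta,\qquad\xi'_{s+1}=\xi^0+W\zeta',$$

and with the same later noise. Each run has the correct law. Given the shared randomness, the runs are independent and identically distributed. By Jensen's inequality, it suffices to show that both are calm with probability at most $2^{-16}$.

For $1\le j\le\tau$, define the normalized differences of gradients and of updates,

$$e_j=\hat A^{-1/2}(g_{s+j}-g'_{s+j}),\qquad k_j=\hat A^{1/2}\big(A_{s+j}^{-1}g_{s+j}-A_{s+j}'^{-1}g'_{s+j}\big).$$

Then $e_1\sim\mathcal N(0,\varsigma^2\Pi)$, where $\varsigma=\sqrt2\,\sigma/\|\hat A\|^{1/2}\ge e^{-C\ell}$.

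**Step 2: a linear system for the difference.** Let $(\mathcal Sk)_j=\sum_{i<j}k_i$. By (2), $\hat A^{1/2}(x_{s+j-1}-x'_{s+j-1})=-2(\mathcal Sk)_j$. Averaging the Hessian between the two iterates gives

$$e=\bar e-2(M+\Theta)\mathcal Sk,\qquad \bar e=(e_1,0,\dots,0), \tag{10}$$

where $\Theta$ acts at each time by a matrix of norm at most $\tau^{-3}$.

In block $b$, let $J_b$ be the average of the Jacobian of Lemma 3.5 along the segment between the two rescaled gradient sequences. Let $J=\bigoplus_bJ_b$. The Jacobian of the actual map $q\mapsto(q_j/\tilde a_j)_j$ has blocks

$$\mathbf 1_{i=j}\,I/\tilde a_j-\beta_2^{j-i}q_jq_i^\top/\tilde a_j^3\qquad(i\le j).$$

By (9), each is within $C\gamma\tau$ of the corresponding block in Lemma 3.5. So the two Jacobians differ by at most $C\gamma\tau^2$ in norm. Also $\hat AA_s^{-1}$ is a scalar in $[1,1+\tau^{-2}]$. Therefore

$$k=(J+\Delta)e,\qquad\|\Delta\|\le C\tau^{-2}, \tag{11}$$

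with $J$ and $\Delta$ lower triangular in time.

Suppose that both runs are calm. The energy is convex in $q$, so it is at most $\max(E_b,E_b')$ along the segment. With $c_1=\frac{1-c}2$ and $c_2=\frac{1+c}2$, Lemma 3.5 gives

$$\|J-c_1I\|\le c_2,\qquad \|J_b-I\|^2\le4\min(1,E_b)+4\min(1,E_b'). \tag{12}$$

The operators $J$, $\Delta$ and $\Theta$ depend on the noise. The estimates that involve them below hold pathwise.

**Step 3: the small-gain estimate.** Put $\bar R=(1+1/\tau)R$ and

$$\|e\|_*^2=\sum_{j=1}^\tau\bar R^{-2(j-1)}|e_j|^2 .$$

This is a nonnegative combination of the partial sums $\sum_{j\le i}|e_j|^2$. Hence the $*$-norm of a lower triangular operator is at most its spectral norm, and the bounds in (11) and (12) hold in the $*$-norm. By Young's convolution inequality, $\|\mathcal S\|_*\le1/(\bar R-1)\le\tau$.

Let $\mathcal G=(I+2c_1M\mathcal S)^{-1}2M\mathcal S$. Explicitly,

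$$(\mathcal Gk)_j=2M\sum_{i<j}(I-2c_1M)^{j-1-i}k_i .$$

Every eigenvalue $\lambda$ of $M$ lies in $[\frac{1-R}2,\frac{1+R}2]$. Since $R\ge\rho^{(c)}$, we have $1+c(1+R)\le R$, and therefore

$$|1-2c_1\lambda|+2c_2|\lambda|=\max\{|1-2\lambda|,\ |1+2c\lambda|\}\le R .$$

Young's inequality in each eigendirection now gives

$$c_2\|\mathcal G\|_*\le\max_\lambda\frac{2c_2|\lambda|}{\bar R-|1-2c_1\lambda|}\le\max_\lambda\frac{2c_2|\lambda|}{2c_2|\lambda|+R/\tau}\le\frac{\tau}{\tau+1}.$$

In particular, $\mathcal G$ and $(I+2c_1M\mathcal S)^{-1}=I-c_1\mathcal G$ both have $*$-norm at most $2$.

Let $e^\circ_j=(I-2M)^{j-1}e_1$ be the solution with frozen preconditioner. It satisfies $e^\circ=\bar e-2M\mathcal Se^\circ$. Subtracting this from (10) and using (11) gives

$$e-e^\circ=-\mathcal G\big[(J-c_1I)(e-e^\circ)+(J-I)e^\circ+\Delta e\big]-2(I-c_1\mathcal G)\Theta\mathcal S(J+\Delta)e .$$

Taking norms,

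$$\|e-e^\circ\|_*\le\frac\tau{\tau+1}\|e-e^\circ\|_*+2\|(J-I)e^\circ\|_*+C\tau^{-2}\|e\|_* .$$

For large $C_0$ this rearranges to

$$\|e-e^\circ\|_*\le C\tau\|(J-I)e^\circ\|_*+C\tau^{-1}\|e^\circ\|_* . \tag{13}$$

**Step 4: Gaussian estimates for the frozen solution.** These estimates do not condition on calmness. Since $\Pi$ commutes with $M$, the centered Gaussian vector $\bar R^{-(j-1)}e^\circ_j$ has covariance at most $\varsigma^2\Pi$. A union bound over $d\tau\le e^{2\ell}$ coordinates shows that, with probability at least $1-2^{-17}$,

$$\|e^\circ_{(b)}\|_*^2\le C\ell\tau\varsigma^2\pi_b\qquad\text{for all }b. \tag{14}$$

An eigenvalue with $|1-2\lambda|\le(1-1/\tau)R$ has $f(\lambda)\le e^{-\tau}(R-1)^{\tau^2}\le e^{-\tau}Z_s$. Such eigenvalues carry at most $de^{-\tau}\le1/2$ of the trace of $\Pi$. So the vector $X=\bar R^{-(\tau-1)}e_\tau^\circ$ satisfies $\mathbb E|X|^2\ge\frac12e^{-4}\varsigma^2$.

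Every centered Gaussian vector satisfies $\mathbb E\exp(-u|X|^2)\le(1+2u\,\mathbb E|X|^2)^{-1/2}$ for $u>0$. By Markov's inequality, $\Pr(|X|^2\le\theta\,\mathbb E|X|^2)\le2\sqrt\theta$. Hence there is an absolute constant $c_3>0$ such that, with probability at least $1-2^{-17}$,

$$|e_\tau^\circ|\ge c_3\,\varsigma\bar R^{\tau-1}. \tag{15}$$

**Step 5: contradiction.** Suppose that (14) and (15) hold and that both runs are calm. By (8), (12) and (14),

$$\|(J-I)e^\circ\|_*^2\le C\ell\tau^{-4}\varsigma^2,\qquad\|e^\circ\|_*^2\le C\ell\tau\varsigma^2 .$$

So (13) gives $\|e-e^\circ\|_*\le C\varsigma\sqrt{\ell/\tau}\le c_3\varsigma/2$ for large $C_0$. With (15),

$$|e_\tau|\ge\tfrac12c_3\,\varsigma\bar R^{\tau-1}\ge e^{-C\ell}(1+\delta/2)^{\tau-1}.$$

By (2), however, the two runs stay within distance $2\tau\eta\sqrt{d/\gamma}$ of each other. They use the same noise at step $s+\tau$ and the Hessian is bounded, so $|e_\tau|\le e^{C\ell}$. Since $\tau\ge C_0\ell/\delta$, these bounds are incompatible for large $C_0$.

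Thus both runs are calm only if (14) or (15) fails, which has probability at most $2^{-16}$. $\square$

### B.4 Completing the proof

By Lemma B.3 and successive conditioning, any given set of $m$ windows consists of calm windows with unstable starting times with probability at most $2^{-8m}$. So the probability that at least $K/4$ windows are of this kind is at most $2^K2^{-2K}=2^{-K}$. Take a union bound over $t$ and both values of $c$. With probability at least

$$1-2e^{-6\ell}-2T\,2^{-K}\ge1-e^{-\ell},$$

the event $\mathcal E$ holds and there are always fewer than $K/4$ such windows.

On this event, suppose $\rho_t>\rho^{(c)}+\delta$. By Lemmas B.1 and B.2, all starting times are unstable and at least $3K/4$ windows satisfy (8).

- For $c=c_*$, these windows are all calm. This contradiction proves (a).
- For $c=0$, if at most $K/2$ windows have a spike, then at least $K/4$ are calm. This contradiction proves the first claim of (b).

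Finally, by (9), a spike in block $b$ at least doubles the nondecreasing quantity $\hat A_{s,b}$. By (7), at most $C\ell B$ windows have a spike. This is at most $K/2$ when $B\le\tau^7$. $\square$

## Appendix C. Proof of Theorem 3.4

We work on the event of Section B.4. There $\|\sigma\xi_t\|_\Phi\le\sqrt\epsilon$. Put $\lambda=\frac1{1-c}+\frac\delta2\le\frac32$. Theorem 3.3 gives $-\lambda A_t\preceq H_t\preceq\lambda A_t$ for $s\le t\le s'$. Therefore

$$\operatorname{Tr}A_t\ge h(H_t)/\lambda\ge(1-c-\delta)\,h(H_t). \tag{16}$$

This proves the lower bound in (4), in fact at every step. Define

$$U=\langle y_t^\top A_ty_t\rangle,\qquad U'=\langle y_t^\top A_{t-1}y_t\rangle,\qquad V=\langle y_t^\top H_{t-1}y_t\rangle .$$

**Size of the updates.** Let $r_{t,b}=\sqrt{\beta_2}A_{t-1,b}/A_{t,b}\in(0,1]$. The recursion for $v_t$ reads

$$1-r_{t,b}^2=\gamma\big(|y_{t,(b)}|^2/d_b+\nu^2/A_{t,b}^2\big). \tag{17}$$

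As in Xie et al. (2024), we bound the left side by $\gamma+2\beta_2\log(A_{t,b}/A_{t-1,b})$ and telescope. By (7), every interval $I'\subseteq\{1,\dots,T\}$ of length at least $N$ satisfies

$$\sum_{t\in I'}|y_{t,(b)}|^2\le d_b\big(|I'|+C\ell/\gamma\big)\le(1+\delta)\,d_b|I'| . \tag{18}$$

**The descent identity.** We have $g_t=\frac\eta2A_ty_t$. Taylor's theorem, Assumption 3.2 and the bound on the noise give

$$\Big|L(x_t)-L(x_{t-1})+\frac{\eta^2}2y_t^\top(A_t-H_{t-1})y_t\Big|\le\frac{\eta^2\nu}2\big(d+|y_t|^2\big).$$

Average over $I$ and use (18). With $\Delta_I=(L(x_s)-L(x_{s'}))_+$, we obtain

$$U\le V+\frac{2\Delta_I}{\eta^2|I|}+3d\nu. \tag{19}$$

Split $I$ into pieces with lengths in $[N,2N)$. On each piece the Hessian varies by at most $\nu\tau^{-3}$. So all the matrices $H_{t-1}$ of the piece are dominated by one positive semidefinite matrix that follows $\Phi$ and whose trace is at most $h(H_t)+d\nu$ for every $t$ in the piece. Together with (18) and $H_{t-1}\preceq\lambda A_{t-1}$, this gives

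$$V_+\le(1+\delta)\bar h+2d\nu,\qquad V_+\le\lambda U'. \tag{20}$$

**Upper bounds.** For $r\in[0,1]$ we have $2(1-r)\le(2-r)(1-r^2)$. Apply this to $r_{t,b}$, multiply by $d_bA_{t,b}$, use (17) and sum over $b$:

$$2\big(\operatorname{Tr}A_t-\sqrt{\beta_2}\operatorname{Tr}A_{t-1}\big)\le\gamma\Big(y_t^\top\big(2A_t-\sqrt{\beta_2}A_{t-1}\big)y_t+2d\nu\Big).$$

Average over $I$ and use $2(1-\sqrt{\beta_2})\ge\gamma$. With (19) and (20),

$$
\begin{aligned}
\langle\operatorname{Tr}A_t\rangle&\le2U-\sqrt{\beta_2}\,U'+2d\nu+\frac{2\operatorname{Tr}A_s}{\gamma|I|}\\
&\le\Big(2-\frac{\sqrt{\beta_2}}\lambda\Big)V_++\frac{4\Delta_I}{\eta^2|I|}+8d\nu+\frac{2\operatorname{Tr}A_s}{\gamma|I|}.
\end{aligned}
$$

The coefficient of $V_+$ is at most $1+c+\delta$. Using (20) again and multiplying by $\eta/2$ gives the upper bound in (4). The upper bound in (5) follows from that bound, (19), (20) and

$$\|\nabla L(x_{t-1})\|_{\Phi,*}\le\|g_t\|_{\Phi,*}+d\sqrt\epsilon\le\frac\eta4\big(\operatorname{Tr}A_t+y_t^\top A_ty_t\big)+d\sqrt\epsilon .$$

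**Lower bound on the gradient.** Using $1-r\le1-r^2$ in (17) gives

$$\operatorname{Tr}A_t\le\sqrt{\beta_2}\operatorname{Tr}A_{t-1}+\gamma\big(y_t^\top A_ty_t+d\nu\big).$$

Unroll this from time $s$. For $t>s+N/2$, the initial term is at most $e^{-\tau/4}\operatorname{Tr}A_s\le d\nu$ by (7). Since $\sum_{j\ge0}\beta_2^{j/2}\le2/\gamma$,

$$\sum_{t\in I,\ t>s+N/2}\operatorname{Tr}A_t\le|I|\,(2U+3d\nu).$$

The value $h(H_t)$ varies by at most $d\nu$ over the first $N$ steps of $I$. So by (16), the left side is at least $|I|(\bar h/3-d\nu)$. Hence

$$U\ge\bar h/6-2d\nu. \tag{21}$$

Finally, (2) gives $\frac\eta2y_t^\top A_ty_t=g_t^\top y_t\le\gamma^{-1/2}\|g_t\|_{\Phi,*}$. With (21) and the bound on the noise, this proves the lower bound in (5). $\square$

## Appendix D. Proofs for Section 4

**Proof of Corollary 4.1.**

(a) For $t\in I$ we have $H\preceq\frac32A_t$, and hence $HA_t^{-1}H\preceq\frac32H$. Therefore

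$$\frac{\eta^2}4y_t^\top A_ty_t=g_t^\top A_t^{-1}g_t\le6L(x_{t-1})+\frac{2d\epsilon}\nu .$$

Average over $I$ and apply (21).

(b) If $\eta\ge\|x_0\|_\Phi/(4T)$, the claim follows from (a) and the bound on $\epsilon$. Otherwise, (18) and the Cauchy–Schwarz inequality give $\|x_t-x_0\|_\Phi\le2\eta T\le\|x_0\|_\Phi/2$ for all $t\le T$. Then

$$L(x_t)\ge\frac{\mu\|x_0\|_\Phi^2}8\ge \frac{h\|x_0\|_\Phi^2}{8T^2}.$$

(c) Put $R_0=4\tau\eta\gamma^{-3/2}$ and fix a coordinate $i$. Each step has length at most $R_0/2$, and the noise is at most $\sqrt\epsilon\le H_{ii}R_0/10$. So the coordinate moves toward zero whenever its magnitude exceeds $R_0/2$, and it never leaves $[-R_0,R_0]$ after entering.

Suppose that $X=|x_{t-1,i}|>R_0$. During the preceding $N$ steps the coordinate had magnitude at most $1.5X$. By (7), older gradients contribute at most $\epsilon$ to $v_{t,i}$. Hence $\sqrt{v_{t,i}+\epsilon}\le1.8H_{ii}X$, while $|g_{t,i}|\ge0.9H_{ii}X$. The coordinate therefore moves at least $\eta/2$ toward zero.

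By the choice of $\eta$, we have $\|x_t\|_\infty\le R_0$ for $t\ge T/2$. Thus $L(x_t)\le\frac12R_0^2\operatorname{Tr}H$, which is the claim. $\square$

**Proof of Corollary 4.2.** Theorem 3.3(a) gives $Q\succeq H$. By (4), it remains to show that $\mathrm{Err}\le C\delta\eta h$.

Definition 2.1 implies $\|Hx\|_{\Phi,*}\le h\|x\|_\Phi$ and $h\ge\|H\|=1$. With $s=\tau^9$, (2) gives $\|x_t\|_\Phi\le s\eta/\sqrt\gamma$ for $t\le s$. Therefore

$$L(x_s)\le\frac{hs^2\eta^2}{2\gamma},\qquad G_s\le d\sqrt\epsilon+\sqrt\gamma\sum_{t\le s}\|g_t\|_{\Phi,*}\le(1+s)\,d\sqrt\epsilon+s^2\eta h .$$

Since $s^2/(\gamma|I|)=1/\tau\le\delta$ and $d\sqrt\epsilon=\delta\le\delta h$, each term of $\mathrm{Err}$ is at most $C\delta\eta h$. Finally, $\frac{1+\sqrt2}2(1+c_*)=\sqrt2$. $\square$
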